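# LP Pseudocodewords of Generalized Cycle Codes: Unit Fractions or Every Fraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Axvig proved that the linear programming (LP) pseudocodewords of binary cycle codes are half-integral. We determine what survives when every variable still lies in two checks, but the alphabet has any finite size $q$ and the checks come from an arbitrary family of local codes. As the graph varies, each family behaves in one of two ways. Either every nonzero coordinate of every LP pseudocodeword is a unit fraction $1/m$ with $m\le 2^{q-1}$, or every rational number in $[0,1]$ occurs. We give a local criterion separating the two cases, find exactly which symbol distributions arise in the first, and show that $2^{q-1}$ is attained. Cycle codes over every finite field other than $\mathbb F_2$ fall in the second case. On a bounded-degree expander with $n$ checks, whatever the nonzero coefficients, they exhibit every fraction in $[0,1]$ with denominator up to $2^{\Omega(n/\log n)}$.

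## I. Introduction

Place a symbol from an alphabet of size $q$ on each edge of a graph, and require the symbols around each vertex to form a word of a prescribed local code [19]. The LP decoder [7], [8] replaces each symbol by a probability distribution and each local code by its convex hull. The extreme points of the resulting polytope are the *LP pseudocodewords*. With binary parity checks one obtains the cycle codes. Axvig [2] showed that their LP pseudocodewords take only the values $0,\frac12,1$, and he proposed looking for similar structure in other families. Axvig and Dreher [3] went on to characterize the pseudocodewords of cycle codes.

In this paper we treat every family $\Gamma$ of local codes, linear or not, over every finite alphabet. Call $\Gamma$ *wild* if trees built from faces of its members can both copy a bit and impose "exactly one of three" on the same pair of symbols. Call it *tame* otherwise. We prove the following.

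- If $\Gamma$ is tame, every symbol distribution in every LP pseudocodeword is obtained by repeatedly splitting mass into equal parts. Its nonzero entries are therefore of the form $1/m$ with $m\le2^{q-1}$ (Theorem III.8). Every distribution of this kind occurs for some tame family (Proposition III.9).
- If $\Gamma$ is wild, every rational polytope in a unit cube is a projection of a face of the polytope of some code built from $\Gamma$ (Theorem IV.1).

For $q=2$ the first conclusion is half-integrality. For any $q$, one coordinate equal to $\frac23$ on one graph forces every rational value to appear on some graph. We also list the tame families of binary codes and of linear codes, and we prove a lower bound for each individual nonbinary cycle code on a bounded-degree expander (Corollary IV.5).

Apart from [2], the closest work is that of Průša and Werner [16], [17]. They proved universality for the three-label local marginal polytope and for several other particular relaxations. Our proof for wild families uses their method of simulating arithmetic. Two sources of half-integrality are classical: delta-matroids and bisubmodular polyhedra [4], and two-variable inequalities [11], [15]. Further examples appear in [12]. Feder [6] identified copying as the decisive issue for Boolean constraints in which each variable occurs twice. Exactness of the basic LP, with unrestricted variable degrees, is characterized in [13]. Apte et al. [1] study the hardness and LP decoding of nonbinary cycle codes.

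Our main contribution is the theorem on tame families. Variables of higher degree can be modelled by adding repetition codes to $\Gamma$ [9], so degree two is the more general setting. It is also the more delicate one. A binary parity check imposes "exactly one of three" on a face and is nevertheless tame. Over larger alphabets, a tame family may even have both abilities, on different pairs of symbols.

Section II contains definitions and facts about faces. Section III treats tame families, Section IV treats wild families and the consequences for particular codes, and Section V concludes.

## II. Background

### A. Generalized Cycle Codes and the Fundamental Polytope

A *code* is a nonempty set $R\subseteq A^k$, where $A$ is finite. Its coordinates are called *ports*, and $A_i(R)$ is the set of symbols occurring at port $i$. We identify a word with its tuple of point masses. Then $\operatorname{conv}(R)$ consists of the tuples of one-port marginals of probability distributions on $R$.

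**Definition II.1.** A *generalized cycle code*, or *network*, over a family $\Gamma$ is a finite multigraph $\mathcal N$ with a code $R_v\in\Gamma$ at each vertex $v$. The ports of $R_v$ are the edge-ends at $v$. Vertices are called *checks* and edges are called *variables*. The *fundamental polytope* $\mathcal P(\mathcal N)$ is the set of families $(f_e)$ of distributions on $A$ whose restriction to the ports of each check $v$ lies in $\operatorname{conv}(R_v)$. Its extreme points are the *LP pseudocodewords*.

As in [2], the coordinates are the symbol probabilities alone, with no auxiliary variables.

### B. Background on Faces

A *face* of $R$ is the set of words minimizing some cost $\sum_i c_i(x_i)$. In particular, restricting ports to subsets of their symbols gives a face whenever a word remains. Every nonempty face of $\mathcal P(\mathcal N)$ arises by replacing each $R_v$ with one of its faces. A *segment* is a face $\{t,t'\}$ with two words. It *changes* port $i$ if $t_i\ne t_i'$.

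**Lemma II.2.** *Let $R$ be a code.*

*(a) If the words of a face have distinct symbols at port $i$, then it lies in a face with exactly one word for each symbol of $A_i(R)$. We call the latter a section over $i$.*

*(b) A two-dimensional face containing a segment $\{t,t'\}$ is either a triangle, or a parallelogram whose words use only $t_i,t'_i$ at each port $i$ that the segment changes. An affine function vanishing on the segment and on all these faces vanishes on $R$.*

*(c) If no segment changes both a port in $I$ and a port outside $I$, then $R$ is the product of its projections onto $I$ and onto the remaining ports.*

*Proof.* (a) Perturb a cost defining the face so that it has a unique minimizer on each fibre $\{x:x_i=a\}$. Then subtract the fibre minima from $c_i$.

(b) A two-dimensional $0/1$ polytope projects isomorphically onto two of its coordinates, so it is a triangle or a parallelogram. Opposite sides of a parallelogram have the same difference vector. Finally, an edge of a polytope and the two-dimensional faces containing it span the affine hull.

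(c) Choose costs on $I$ and on its complement that single out any prescribed words of the two projections. A word minimizing their sum cannot be improved for either cost along a segment. Hence it minimizes both. ∎

### C. Gadgets

A *gadget* is a finite tree of checks, each carrying a face of a member of $\Gamma$. Ports may be left unattached, and some unattached ports are designated as *terminals*. The tuples of terminal values of valid configurations, if there are any, form a code. Such a code is *available* from $\Gamma$. We also count a bare variable, restricted to a set of symbols, as a gadget with two terminals.

**Lemma II.3.** *Available codes are closed under projection, under gluing two codes along one port of each, and under taking faces.*

*Moreover, let $S$ be an available two-port code, viewed as a bipartite graph. The equivalence relation "same component" on $A_1(S)$ is available, and it is the kernel of a function whose graph is available.*

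*Proof.* Projection and gluing are immediate. On a tree, local distributions with matching marginals come from a single distribution on configurations. The convex hull of a gadget's code is thus a projection of the gadget's fundamental polytope. The preimage of a face is a face, so it is obtained by shrinking the local faces.

For the second claim, glue $S$ and its reverse alternately until the equivalence relation is reached. Restricting the second port to one symbol per class gives the function. ∎

**Definition II.4.** A *fork* is a code that becomes $\mathrm{EQ}=\{000,111\}$ after renaming the symbols at each port. A *selector* is a code that becomes $\mathrm{ONE}=\{100,010,001\}$ in this way. A family is *wild* if it makes available a fork and a selector that have the same pair of symbols at their first ports. Otherwise it is *tame*.

For finite $\Gamma$ this is a finite test. Prune a gadget to the paths joining its terminals; the pruned branches only restrict ports. This shows that the available two-port codes, of which there are finitely many, are generated by gluing two-port projections of faces. The available three-port codes arise by gluing these onto three-port projections of faces.

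**Example II.5.** Consider $x+y+z=0$ over $\mathbb F_q$. Any two words form a segment, because restricting each port to their symbols leaves no other word. Next, restrict the ports to the symbols of
$$(0,0,0),\qquad(1,-1,0),\qquad(1,0,-1).$$
This leaves the three words and, in characteristic two, one more that is affinely independent of them. The three words therefore form a face, which is a selector.

If $q\ge3$, choose $b\ne0,-1$. Then $\{(0,0,0),(1,b,-1-b)\}$ is a fork, so the check is wild. Scaling ports gives the same conclusions for arbitrary nonzero coefficients.

## III. LP Pseudocodewords of Tame Families are Equisplit

We cut a pseudocodeword into pieces that admit no further decomposition, and we show that on each piece all symbol distributions are uniform. Section III-A supplies the decomposition, Section III-B proves uniformity, and Section III-C assembles the result.

### A. Three Technical Lemmas

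A *system* is a finite list of pairwise disjoint alphabets together with a finite family of codes, such that each $A_i(R)$ is one of the alphabets. Availability now refers to this family. A *map* is a function from one of the alphabets into one of the alphabets whose graph is available. Identities are maps, and maps compose. By Lemma II.2(a):

> (1) If a segment $\{t,t'\}$ of a code of the system changes port $i$, then for each port $j$ some map sends $t_i\mapsto t_j$ and $t_i'\mapsto t_j'$.

A *congruence* is a choice of an equivalence relation on each alphabet such that all maps send equivalent symbols to equivalent symbols. There are two trivial congruences: equality on every alphabet, and the full relation on every alphabet. The system is *simple* if it has no others.

Fix a congruence and a code $R$ of the system. Let $\bar R$ be the code obtained by replacing symbols with their classes. Consider pairs $(i,c)$, where $i$ is a port and $c$ is a class in $A_i(R)$. Call $(i,c)$ and $(j,c')$ *linked* if
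$$x_i\in c\iff x_j\in c'\qquad\text{for all }x\in R.$$
A *context* $\kappa$ is an equivalence class of linked pairs. It contains at most one pair for each port, and we write $I_\kappa$ for the ports that occur in it. It is *active* on the face $E_\kappa=\{x\in R:x_i\in c\}$, where $(i,c)\in\kappa$. Let $Q_\kappa$ be the projection of $E_\kappa$ onto $I_\kappa$. The contexts active on a given word partition the ports.

**Lemma III.1.** *The words of $R$ are exactly those obtained by choosing a word of $\bar R$ and then, independently, a word of $Q_\kappa$ for each active context $\kappa$.*

*Proof.* Suppose that a segment $\{t,t'\}$ changes port $i$ within a class $c$. By (1), any other port $j$ that it changes stays within a class $c'$. We claim that $(i,c)$ and $(j,c')$ are linked.

Let $\{t,t',s\}$ be a triangular face with $s_i\in c$. One of the segments $\{t,s\}$ and $\{t',s\}$ changes $i$ within $c$, so $s_j\in c'$ by (1). The converse is symmetric. On a parallelogram containing $\{t,t'\}$, both $x_i\in c$ and $x_j\in c'$ hold throughout. Lemma II.2(b), applied to $\mathbf 1[x_i\in c]-\mathbf 1[x_j\in c']$, proves the claim.

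It follows that a segment of $E_\kappa$ which changes a port in $I_\kappa$ changes no port outside $I_\kappa$. By Lemma II.2(c), the $I_\kappa$-part of any word of $E_\kappa$ may be replaced by any word of $Q_\kappa$. ∎

In particular, fixing one word of each $Q_\kappa$ selects one representative of each class at each port. Restricting to these representatives gives a face of $R$ that is a copy of $\bar R$.

The next lemma borrows the idea of a minimal image from tame congruence theory [10]. By a *repetition code* we mean a code in which each port determines the whole word.

**Lemma III.2.** *In a simple system, at least one of the following holds.*

*(i) There is a two-element set $U$ such that any two symbols of the same alphabet are separated by a map with image $U$.*

*(ii) Every code of the system is a product of repetition codes.*

*Proof.* If all alphabets are singletons, then (ii) holds. Otherwise choose a nonconstant map $h$ whose image $U$ has the least possible size $m$. Declare $a$ and $b$ equivalent if $hf(a)=hf(b)$ for every map $f$ from their alphabet into the domain of $h$. This is a congruence. It is not full, so it is equality. If $m=2$, this gives (i).

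Suppose that $m\ge3$. Call a set *minimal* if it has $m$ elements and is the image of a map. Every map is injective or constant on each minimal set in its domain.

Let $f$ be a map with image $U$. Each transversal $W$ of the fibres of $f$ is minimal: restrict the graph of $f$ to $W$, reverse it, and glue it to the graph of $h$. Suppose that $f(a)=f(a')$ with $a\ne a'$. Take $W\ni a$, let $W'=(W\setminus\{a\})\cup\{a'\}$, and take a map $g$ with image $U$ separating $a$ from $a'$. Since $|W\cap W'|=m-1\ge2$, the map $g$ is constant on both sets or injective on both. Either way $g(a)=g(a')$, a contradiction. Hence all alphabets other than singletons have size $m$, and all nonconstant maps are bijections.

Now let a segment of $R$ change ports $i$ and $j$. Some section over $i$ then induces a bijection $A_i(R)\to A_j(R)$. The sections over $i$ correspond to the extreme points of the Minkowski sum of the polytopes $\operatorname{conv}\{x\in R:x_i=a\}$. Between adjacent extreme points, all summands that move do so in the same direction. So the induced maps either agree, or differ by changing one value $b$ to one value $b'$ at some arguments.

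Such a change turns a bijection into a map with $m-1$ values, which is impossible. The graph of a polytope is connected, so all sections induce the same bijection. Every word lies in a section, and therefore $x_i$ and $x_j$ determine each other on $R$.

Group together the ports that determine each other. Every segment changes just one group, and Lemma II.2(c) gives (ii). ∎

A *reading* is a function from an alphabet onto $\{0,1\}$ that has the same kernel as some map. An *equation* of $R$ is a tuple of real functions $\phi_i$ with $\sum_i\phi_i(x_i)=0$ on $R$. It is *short* if at most two of the $\phi_i$ are nonzero.

**Lemma III.3.** *Give the ports of a code $R$ disjoint alphabets. If no selector is available from $R$, then every equation of $R$ is a sum of short equations.*

*Proof.* We induct on $|R|+\sum_i(|A_i(R)|-1)$, regarding $R$ as a system.

Suppose that there is a nontrivial congruence. Induction applies to each $Q_\kappa$, and also to $\bar R$, which is a copy of a face. Let $\phi$ be an equation. By Lemma III.1, $\sum_{i\in I_\kappa}\phi_i$ is constant on $Q_\kappa$. After the constant is subtracted, it is a sum of short equations of $Q_\kappa$. These extend by zero to short equations of $R$, because the classes involved are linked. Subtracting them for every $\kappa$ leaves functions that are constant on classes. These form an equation of $\bar R$, and induction finishes this case.

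We may thus assume that the system is simple. The conclusion is clear for products of repetition codes. By Lemma III.2 we may therefore assume that $|R|\ge2$ and that readings separate symbols.

Choose a facet $F$ and an affine function $\ell\ge0$ on $R$ that vanishes exactly on $F$. Every affine function vanishing on $F$ is a multiple of $\ell$ on $R$. By induction, an equation of $R$ is a sum of short equations of $F$; functions supported on symbols absent from $F$ are among these. Each summand equals a multiple of $\ell$ on $R$, and the multiples add up to zero. It therefore suffices to prove the following claim.

*Any two expressions for $\ell$, each using at most two ports, differ by a sum of short equations of $R$.*

The claim is clear if the two expressions use at most two ports in total. In particular, we may replace an expression by any other on the same ports, and we use a single port whenever possible.

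Suppose that an expression uses ports $i,j$, and that $\ell$ is a function of neither port alone. Every symbol of these ports occurs in $F$, since otherwise its indicator would be a nonzero multiple of $\ell$. Let $S$ be the projection of $F$ onto $i,j$, and take $w\in R\setminus F$. Since $\ell(w)\ne0$, the symbols $w_i$ and $w_j$ lie in different components of $S$.

Compose the map of Lemma II.3 with a suitable reading. This gives a reading $g_i$ that is constant on components and separates those two. Composing it with a section of $S$ over $j$ gives the corresponding reading $g_j$. The function $g_i(x_i)-g_j(x_j)$ vanishes on $F$ but not at $w$. After scaling $\ell$, and complementing both readings if necessary, we obtain
$$\ell=g_i(x_i)-g_j(x_j)\in\{0,1\}.$$
We use this form for each two-port expression, and write $y_i$ for the value of the reading at port $i$.

*Three ports in total.* The difference of the two expressions can be written as $y_i-y_j=\eta(x_k)$. It is short if $\eta=0$. It is a sum of two short equations if $x_k$ determines $y_i$ and $y_j$. In the remaining case, some symbol $a$ at port $k$ occurs with both $(y_i,y_j)=(0,0)$ and $(1,1)$, and some symbol $b$ has $\eta(b)\ne0$. Restricting $x_k$ to $\{a,b\}$ then makes $(y_i,y_j,x_k)$ a selector, a contradiction.

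*Four ports in total.* Here $\ell=y_1-y_2=y_3-y_4$. The values of $y$ are $(1,0,1,0)$ and certain words $(u,u,z,z)$. If one value of $z$ occurred with both values of $u$, the restriction $y_4=0$ or $y_3=1$ would yield a selector. The same holds with $u$ and $z$ exchanged. So either $u=z$ always, or $u\ne z$ always. In the first case $y_1=y_3$ and $y_2=y_4$ on $R$. In the second, $y_1+y_4=1$ and $y_2+y_3=1$. Both give the claim. ∎

### B. Two Criteria for Uniformity

Let $\omega$ be an LP pseudocodeword. Replace each $R_v$ by its smallest face whose convex hull contains the restriction of $\omega$. Put $A_e=\operatorname{supp}\omega_e$, and rename symbols so that these alphabets are disjoint. We call the result a *reduced network*. It is a system, its fundamental polytope is $\{\omega\}$, and it is tame if the original family was. Since $\omega$ lies in the relative interior of every local polytope, we have:

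> (2) The only family of signed measures of mass one on the $A_e$ that satisfies, in expectation, all equations of all the $R_v$ is $\omega$.

The first criterion extends the counting argument of [2].

**Lemma III.4.** *If no segment of a local code of a reduced network changes more than two ports, then each $\omega_e$ is uniform on $A_e$.*

*Proof.* Fix $t\in R_v$. Use the coordinates $f_i(a)$ with $a\ne t_i$, and let $n_v$ be their number. Each coordinate increases along some segment at $t$. The direction of such a segment is a $0/1$ vector with at most two ones. A basis chosen from these directions must cover all coordinates. So $\dim\operatorname{conv}(R_v)\ge n_v/2$, and equality forces the basis to be a perfect matching of the coordinates.

By (2), the codimensions of the local polytopes sum to at least $\sum_e(|A_e|-1)=\sum_v n_v/2$. Equality therefore holds at every check. The affine hull of $R_v$ is then given by $f_i(a)=f_j(b)$ for the matched pairs.

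Suppose that two symbols at port $i$ were matched into different ports. The corresponding neighbours $s,s'$ of $t$ would differ in three ports. Restricting all ports to their symbols would leave only $s$ and $s'$, giving a forbidden segment. Matched ports thus have alphabets of equal size. The uniform distributions satisfy all equations, and (2) applies. ∎

For the second criterion we use a theorem of Menger [14]; see also [18]. Suppose that, among any three points of a metric space, one is between the other two, meaning that the triangle inequality is tight. Then the space embeds isometrically in the line, or it consists of four cyclically ordered points, each between its two neighbours.

**Lemma III.5.** *Let $\mathcal B$ be a set of bipartitions separating the points of a finite set $X$, where $|X|\ge2$. Suppose that there are no three points each of which is separated from the other two by a member of $\mathcal B$. Then $(X,\mathcal B)$ is one of the following:*

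- *a chain: $X$ is linearly ordered and $\mathcal B$ consists of the cuts between consecutive points;*
- *a square: $X\cong\{0,1\}^2$ and $\mathcal B$ consists of the two coordinates.*

*Proof.* Let the distance between two points be the number of members of $\mathcal B$ separating them. Then $b$ is between $a$ and $c$ exactly when no member separates $b$ from both. Menger's theorem applies. Every member of $\mathcal B$ respects betweenness, which leaves only the listed bipartitions. All of them are needed to separate points. ∎

**Proposition III.6.** *Suppose that, in a reduced network, no selector is available and readings separate the symbols of each alphabet. Then each $\omega_e$ is uniform on $A_e$.*

*Proof.* We may assume that the graph is connected. Let $T$ be its universal covering tree, $\Lambda$ the group of deck transformations, and $\Omega$ the set of valid configurations on $T$. Every valid configuration on a subtree extends to $T$. Two configurations that agree on a variable can be spliced there.

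A variable $d$ of $T$ *knows* a partition of $\Omega$ if $x_d$ determines the block of $x$. By splicing, if two variables know a partition, then so does every variable between them. For a finite nonempty set $D$ of variables, let $\pi_D$ be the finest partition known to all of them. Let $\Pi$ be the set of these partitions. It is closed under $\Lambda$ and under taking finest common coarsenings, and it has finitely many $\Lambda$-orbits.

For $\pi\in\Pi$, the variables that know $\pi$, together with their checks, form a subtree $T_\pi$. An *exit* is a variable outside $T_\pi$ that is incident with a check of $T_\pi$. At all variables of $T_\pi$, the point $\omega$ induces the same positive distribution $\omega_\pi$ on the blocks of $\pi$.

*Step 1: filters.* If $d$ knows $\pi=\pi_D$, then the equivalence relation induced by $\pi$ on $A_d$ is available. We call it a *$\pi$-filter*.

To see this, take a walk in $T_\pi$ that starts at $d$ and visits all of $D$. Glue the two-port projections of the local codes along it, obtaining a code $S$. Each step preserves the block of $\pi$, so the components of $S$ refine $\pi$. Conversely, all paths through a given intermediate symbol have their ends in the same component of $S$. The component is therefore passed on at each step, and every variable of the walk knows it. So the two partitions coincide. Lemma II.3 gives the filter, and also a map with the same kernel.

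*Step 2: coarsenings.* For each exit $d$ of $T_\pi$, consider $\pi_{D\cup\{d\}}$. Let $\sigma_1,\dots,\sigma_k$ be the distinct partitions so obtained; possibly $k=0$. They are proper coarsenings of $\pi$.

Every proper coarsening $\pi_{D'}$ of $\pi$ equals or coarsens some $\sigma_l$. Indeed, some variable of $D'$ lies outside $T_\pi$, and the exit leading to it knows $\pi_{D'}$.

Choose one exit for each $\sigma_l$, and join these exits by a finite subtree of $T_\pi$ containing at least one variable. Attach the map of Step 1 at each chosen exit. This gadget makes available, up to renaming symbols, the code
$$\{(\sigma_1(B),\dots,\sigma_k(B)):B\text{ a block of }\pi\}.\tag{3}$$

*Step 3: uniqueness.* Let $\Lambda_\pi$ be the stabilizer of $\pi$. We claim:

> (4) If a signed measure $\nu$ of mass one on the blocks of $\pi$ is $\Lambda_\pi$-invariant and has marginal $\omega_{\sigma_l}$ on each $\sigma_l$, then $\nu=\omega_\pi$.

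Call a family of signed measures $\mu_\rho$ of mass one *coherent* if it is compatible with $\Lambda$ and with coarsening. Suppose that a coherent family is given on a $\Lambda$-invariant subset of $\Pi$ that is closed under coarsening within $\Pi$. Let $\rho$ be a missing partition with the fewest blocks. We extend the family to $\rho$.

Apply Lemma III.3 to the code (3) for $\rho$. It shows that every linear dependence among functions of the coarsenings in (3) is a sum of dependences involving just two of them. The given measures respect each of these, since they agree on the common coarsening of the two. Hence some signed measure of mass one on $\rho$ has all the prescribed marginals. Average it over the finite permutation group induced by $\Lambda_\rho$, and transport it over the orbit of $\rho$. The extended family is coherent.

Now start with $\omega$ on all partitions having fewer blocks than $\pi$, and with $\nu$ on the orbit of $\pi$. Extend this family to all of $\Pi$. The measures on the partitions $\pi_{\{d\}}$ descend to signed measures on the alphabets $A_e$. By coherence they satisfy every short equation of every local code. By Lemma III.3 they satisfy all equations, so they equal $\omega$ by (2). This proves (4).

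*Step 4: simultaneous readings.* A *bit* of $\pi$ is a bipartition of its blocks that is given by a reading at a variable of $T_\pi$. The choice of variable is immaterial, since sections give block-preserving maps between adjacent variables of $T_\pi$. The group $\Lambda_\pi$ permutes the bits. By Step 1 and our hypothesis, the bits separate the blocks.

Suppose that $\pi$ has at least three blocks and that $\Lambda_\pi\ne1$. Let $d$ be a variable of $T_\pi$, and let $g_1,\dots,g_r$ be bits. We claim that, up to renaming the outputs,
$$\{(a,g_1(a),\dots,g_r(a)):a\in A_d\}\quad\text{is available.}\tag{5}$$

Take a gadget for a two-valued map on $A_d$ that gives a bit $g$. Its side branches only restrict ports, so we may take it to be a path. By restricting ports further, we may assume that every local word occurs in a valid configuration. The path lifts to a walk in $T$ starting at $d$.

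The block of $\pi$ is preserved while this walk stays in $T_\pi$. The last variable takes only two values, so the walk leaves $T_\pi$. Let it first do so at the check $u$. The face used there contains words of every block, and the remainder of the path, attached at an exit, outputs $g$ of the block. Call this face and remainder a *tap* for $g$ at $u$.

The group $\Lambda$ is free, and each of its nontrivial elements translates $T$ along a line. Choose a nontrivial $\gamma\in\Lambda_\pi$. Replacing it by a power, we may assume that it fixes every block. High powers of $\gamma$ move the taps for $g_1,\dots,g_r$ to distinct checks of $T_\pi$, all on the same side of $d$.

Take the subtree joining these checks to $d$. Install the taps, and insert a $\pi$-filter on each variable of the subtree, including $d$. The checks can now choose their words independently, subject only to having the same block. This proves (5).

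*Step 5: induction.* We show, by induction on the number $m\ge2$ of blocks of $\pi$, that

- $\Lambda_\pi\ne1$;
- $\omega_\pi$ is uniform;
- either $m=2$, or the bits of $\pi$ make it a square.

First suppose that $\Lambda_\pi\ne1$. If $m=2$, apply (4) to the uniform measure. If $m\ge3$, the bits satisfy the hypothesis of Lemma III.5: otherwise, restricting the input of (5) to three symbols would give a selector.

Let $\nu$ be uniform in the case of a square, and let it put mass $\frac12$ on each end in the case of a chain. It is $\Lambda_\pi$-invariant. No $\sigma_l$ is a square, since the bits of $\sigma_l$ are bits of $\pi$, a chain has no crossing bits, and a square has only four blocks. By induction, each $\sigma_l$ is therefore trivial or a single bit with masses $\frac12,\frac12$. Now (4) gives $\omega_\pi=\nu$. Since $\omega_\pi$ is positive and $m\ge3$, the chain is excluded.

Now suppose that $\Lambda_\pi=1$. By (4), a signed measure on $\pi$ is determined by its mass and its marginals on the $\sigma_l$. In particular the $\sigma_l$ separate the blocks, and hence so does the set $\mathcal B$ of all their bits.

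All of $\mathcal B$ can be read at once. Use the gadget of Step 2, attaching (5) at each exit whose $\sigma_l$ is a square; the induction hypothesis permits this. We can also restrict a variable of $T_\pi$ to any three blocks. Since no selector is available, Lemma III.5 applies to $\mathcal B$.

Each member of $\mathcal B$ splits the positive measure $\omega_\pi$ evenly. A chain would thus have $m=2$, but then proper coarsenings have no bits. In a square, every nontrivial $\sigma_l$ has fewer than four blocks, so by induction it is one of the two coordinates. But two coordinate marginals do not determine a measure on $\{0,1\}^2$. Both alternatives are impossible, and the induction is complete.

Taking $\pi=\pi_{\{d\}}$ for a lift $d$ of $e$ proves the proposition. ∎

### C. A Proof of Theorem III.8

**Definition III.7.** A distribution is *equisplit* if it is a point mass, or if its support can be divided into two or more parts of equal mass on each of which the conditional distribution is equisplit.

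On three symbols, for example, the equisplit distributions are the permutations of $(1,0,0)$, $(\frac12,\frac12,0)$, $(\frac13,\frac13,\frac13)$ and $(\frac12,\frac14,\frac14)$.

**Theorem III.8.** *Let $\Gamma$ be a tame family over an alphabet of size $q$, and let $\omega$ be an LP pseudocodeword of a network over $\Gamma$. Then every $\omega_e$ is equisplit. In particular, every nonzero coordinate of $\omega$ equals $1/m$ for an integer $m\le2^{q-1}$.*

*Proof.* We prove the first assertion for all tame families at once, by induction on $\sum_e(|\operatorname{supp}\omega_e|-1)$. Pass to the reduced network $\mathcal N$.

Suppose that it is simple. In case (ii) of Lemma III.2, the uniform distributions lie in $\mathcal P(\mathcal N)=\{\omega\}$. In case (i), gluing on a map changes the first-port pair of any fork or selector to $U$. By tameness, either no fork or no selector is available. Lemma III.4 or Proposition III.6 then shows that each $\omega_e$ is uniform.

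Otherwise choose a nontrivial congruence and form two networks.

- The *quotient* $\bar{\mathcal N}$ has the same graph and the codes $\bar R_v$.
- The *fibre network* $\mathcal N'$ has a variable $(e,c)$ with alphabet $c$ for each class $c\subseteq A_e$. It has a check with code $Q_\kappa$ for each context $\kappa$ of each $R_v$.

Each variable $(e,c)$ lies in exactly one context at each end of $e$, so $\mathcal N'$ is indeed a network.

By Lemma III.1, any $\bar f\in\mathcal P(\bar{\mathcal N})$ and $f'\in\mathcal P(\mathcal N')$ give a point of $\mathcal P(\mathcal N)$ through
$$f_e(a)=\bar f_e(c)\,f'_{e,c}(a)\qquad(a\in c).$$
The point $\omega$ arises in this way from its class probabilities $\bar\omega$ and its conditional distributions $\omega'$. Since $\bar\omega$ is positive, changing either factor changes the product. Hence $\mathcal P(\bar{\mathcal N})=\{\bar\omega\}$ and $\mathcal P(\mathcal N')=\{\omega'\}$.

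The fibre network is tame because its codes are available in $\mathcal N$. For the quotient, take any gadget over it and replace each face by its preimage, which is again a face. Prescribe any representatives for the classes at the first terminal, and proceed outward through the tree. At each check, choose one word of each $Q_\kappa$, consistently with the representatives at the incoming port. This is possible because a context contains at most one class of that port. The chosen words supply representatives at the other ports. Restricting to all these representatives gives a copy of the gadget over $\mathcal N$. If the quotient were wild, we could lift its fork and its selector with the same representatives at their first ports, and $\mathcal N$ would be wild.

Both networks have a smaller induction parameter. So $\bar\omega_e$ and all the $\omega'_{e,c}$ are equisplit, and hence so is $\omega_e$.

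Finally, a nonzero entry of an equisplit distribution is $1/(m_1\cdots m_r)$, where the $m_i$ are the numbers of parts in successive splittings. We have $\sum_i(m_i-1)\le q-1$ and $m_i\le2^{m_i-1}$, which gives the bound. ∎

No further restriction holds for tame families in general.

**Proposition III.9.** *Every equisplit distribution occurs in an LP pseudocodeword of a network over a tame family whose alphabet is its support. This includes $(\frac12,\frac14,\dots,2^{-(q-1)},2^{-(q-1)})$ on $q\ge2$ symbols.*

*Proof.* Point masses are trivial. Otherwise record the splittings in a rooted tree with leaf set $A$. For an internal node $z$, let $L_1,\dots,L_m$ be the leaf sets of its children, with indices modulo $m$. Put
$$S_z=\{(a,a):a\text{ is not below }z\}\ \cup\ \bigcup_k L_k\times L_{k+1}.$$
Let $\Gamma$ consist of these codes and $\{(a,a,a):a\in A\}$.

Arrange copies of the last code in a cycle, two for each $z$, and join the spare ports of each such pair through $S_z$. All variables then carry the same distribution. The check $S_z$ says precisely that $L_1,\dots,L_m$ have equal mass. The fundamental polytope is thus a single point, with the desired distribution.

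To prove tameness, define an operation $M(a,b,c)$ on $A$. If two of the arguments have a lowest common ancestor strictly below that of all three, return the remaining argument. Otherwise return $a$.

Applied coordinatewise, $M$ preserves every face of the repetition code. A face of $S_z$ meets each $L_k\times L_{k+1}$ in a possibly empty rectangle. If three words lie in one such rectangle, so does their image, because $M$ returns one of its arguments. If they do not, $M$ selects the same word in both coordinates. Hence $M$ preserves all faces of members of $\Gamma$, and therefore all available codes. It preserves no selector, since it sends $100,010,001$ to $111$. ∎

## IV. Wild Families Produce Every Fraction

### A. Universality

**Theorem IV.1.** *Let $\Gamma$ be wild. Every nonempty rational polytope in $[0,1]^k$ is a coordinate projection of a face of $\mathcal P(\mathcal N)$ for some loopless network $\mathcal N$ over $\Gamma$. Every $r/s\in[0,1]$ with $s\ge2$ is a coordinate of an LP pseudocodeword of such a network with $O_\Gamma(\log s)$ checks.*

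*Proof.* Call the common pair of symbols $\{0,1\}$. Gluing two-port projections of the fork onto its other ports gives $\mathrm{EQ}$. The three segments of the selector give bijections between the symbol pairs at its ports. Their composite around the three ports is negation on $\{0,1\}$. Using these bijections and negation, we obtain $\mathrm{ONE}$.

Represent a number in $[0,1]$ by the probability of the symbol $1$ on a variable. Copies are made by $\mathrm{EQ}$, and the constants $0$ and $1$ by restricting a variable. The code $\mathrm{ONE}$ imposes $y+z+w=1$. We can thus impose $y+z=1$, then $y+z=w$, and then $2y=w$.

We now follow the method of [16]. Write each defining inequality of the polytope with nonnegative integer coefficients on both sides. Divide it by a power of two exceeding the sum of these coefficients. Each side can be computed by halving and adding, with all intermediate values in $[0,1]$. One more addition, with a slack variable, imposes the inequality.

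Connect all operations through copies of $\mathrm{EQ}$, so that no loops arise. To remove unattached ports, take two copies of the construction and join each such port to its twin. Requiring every check to lie in its prescribed face defines a face of $\mathcal P(\mathcal N)$ with the required projection.

The equation $sy=r$ takes $O(\log s)$ operations. Any extreme point of the resulting face is an LP pseudocodeword with $y=r/s$. ∎

For finite $\Gamma$, the inequalities defining $\mathcal P(\mathcal N)$ can be taken to have integer coefficient vectors of bounded norm. By Hadamard's inequality, denominators in networks with $n$ checks are at most $2^{O(n)}$. So for a finite wild family, the largest denominator over networks with at most $n$ checks is $2^{\Theta(n)}$.

### B. Binary and Linear Local Codes

**Corollary IV.2.** *For a family $\Gamma$ of binary codes, all LP pseudocodewords of all networks over $\Gamma$ are half-integral if and only if one of the following holds.*

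*(α) No segment of a member of $\Gamma$ changes more than two ports. This is the polyhedral description of delta-matroids.*

*(β) The convex hull of each member is defined by inequalities that involve at most two ports each.*

*Proof.* By Theorems III.8 and IV.1, half-integrality is equivalent to tameness. Suppose that $\Gamma$ is tame and (α) fails. Then a fork is available, so no selector is. Applying Lemma III.3 to each member and to its facets gives (β).

Conversely, (α) suffices by Lemma III.4. Under (β), each local polytope is determined by its two-port projections. The active constraints thus have the forms $y=0$, $y=1$, $y=y'$ and $y=1-y'$. Each is preserved by the perturbations $y\mapsto y\pm\varepsilon y(1-y)(1-2y)$. At an extreme point these perturbations must vanish. ∎

Over three symbols, a fork and a selector can coexist in a tame family. Consider the single code $\{222,100,010,001\}$. A configuration of a gadget is either binary or constantly $2$. Every selector is therefore binary. A binary fork would be available from $\mathrm{ONE}$ alone, which satisfies (α) and so is tame. Hence every fork contains the word $222$, and the family is tame.

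**Corollary IV.3.** *A family of $\mathbb F_q$-linear codes is tame if and only if either every member is a direct sum of codes of dimension at most one, or $q=2$ and every member is a direct sum of codes of codimension at most one.*

*Proof.* In the first case all faces are preserved by the operation $M$ of Proposition III.9, taken for a tree of height one. So no selector is available. In the second case (α) holds.

For the converse, recall that a connected matroid of rank at least two has a circuit of size at least three. An indecomposable summand of dimension at least two therefore has a dual word of minimal support and weight at least three. Puncturing to this support and then shortening gives a parity check on three ports. By Example II.5, this yields a selector, and it makes the family wild when $q\ge3$.

Dually, when $q=2$, an indecomposable summand of codimension at least two has a word $c$ of minimal support and weight at least three. Then $\{0,c\}$ is a face and yields a fork. ∎

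Thus, apart from codes assembled from repetition codes, binary parity checks are the only linear local codes over a finite field for which denominators are bounded on all graphs.

### C. Individual Nonbinary Cycle Codes

A *cycle code over $\mathbb F_q$* is given by a parity-check matrix with exactly two nonzero entries in each column. Its graph has the rows as vertices and the columns as edges.

**Theorem IV.4.** *For every $r/s\in[0,1]$ with $s\ge2$ there is a graph $K$, of maximum degree three and with $O(\log s)$ vertices, that has the following property. If $q\ge3$ and the graph of a cycle code over $\mathbb F_q$ has $K$ as a minor, then $r/s$ is a coordinate of an LP pseudocodeword of that code. The implied constant is absolute.*

*Proof.* The proof of Theorem IV.1 gives a loopless cubic network $B$ over $\{\mathrm{EQ},\mathrm{ONE}\}$, with some variables fixed to constants, in which a designated variable is forced to equal $r/s$. Subdivide each edge of $B$ once. Join each new vertex by a *pendant* edge to a triangle of its own. Call the resulting graph $K$.

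Since $K$ has maximum degree three, the graph of the code contains a subdivision of $K$. Restrict all other variables to the symbol $0$. Checks with two remaining ports are bijections and may be suppressed. Checks with three remaining ports are as in Example II.5.

The pendant variables are unconstrained at their far ends. Indeed, the uniform distribution on the variables of a triangle satisfies its checks whatever distribution the pendant variable has.

At each vertex of $B$, choose a face that is a fork or a selector, as required. This names two symbols at each port as $0$ and $1$. Consider a subdividing vertex, and let $a_0,a_1$ and $b_0,b_1$ be the named symbols on its two sides. Each pair $(a_0,b_0)$ and $(a_1,b_1)$ has a unique completion to a word of the check. These two words form a face, which transmits the named bit.

Impose these faces and the constants of $B$. We obtain a nonempty face of the fundamental polytope on which one coordinate is identically $r/s$. ∎

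**Corollary IV.5.** *For every $\alpha>0$ and $\Delta$ there is $c>0$ such that the following holds for all large $n$ and all prime powers $q\ge3$. Suppose that the graph of a cycle code over $\mathbb F_q$ has $n$ vertices, maximum degree at most $\Delta$, and edge expansion at least $\alpha$. Then every $r/s\in[0,1]$ with $s\le2^{cn/\log n}$ is a coordinate of one of its LP pseudocodewords.*

*Proof.* By a theorem of Chuzhoy and Nimavat [5], such a graph contains as a minor every graph with at most $c'n/\log n$ vertices and edges, where $c'>0$ depends only on $\alpha$ and $\Delta$. Apply Theorem IV.4. ∎

## V. Conclusion

Half-integrality of cycle codes is the two-symbol case of a general rule. For any family of local codes, either LP pseudocodewords arise by splitting mass into equal parts, or the fundamental polytopes realize every rational polytope in a unit cube. In the first case the denominator of each coordinate is at most $2^{q-1}$, and this is sharp. For a finite family in the second case, worst-case denominators grow exponentially.

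For fixed $q\ge3$, the largest denominator of a cycle code on a bounded-degree expander lies between $2^{\Omega(n/\log n)}$ and $2^{O(n)}$. We do not know whether the logarithm can be removed.
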